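\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\sparse}{\mathrm{sparse}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1$^o$.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Limits of recovery of nearly sparse signals\\ with correlated regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far exact sparsity can be relaxed in the regression bounds of Juditsky, Kulunchakov and Tsyntseus. As in their work, the covariance matrix of the regressors has eigenvalues at least $\kappa$ and entries at most $\upsilon$. We look for the smallest factor $K$ such that a signal in $\bR^n$ can be recovered from $N$ noiseless observations with error at most $K$ times its Euclidean distance to the $s$-sparse vectors. For Gaussian regressors with unknown covariance, $\upsilon\geq2\kappa$ and $s\ln^2(en/s)\lesssim N\lesssim n/\ln(en/s)$, this factor is, up to absolute constants,
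\[
1+\frac{1}{\ln(N/s)}\sqrt{\frac{\upsilon n}{\kappa N}}.
\]
Thus the term $\sqrt{\upsilon n/(\kappa N)}\ln n$ obtained for multistage Stochastic Mirror Descent can be improved by two logarithms and no more.

For fixed $\upsilon/\kappa$, the sample size needed for a constant factor is of order $n/\ln^2(en/s)$, compared with $s\ln(en/s)$ for isotropic regressors. We also show that it is of order $\sqrt{ns\ln(en/s)}$ when the covariance is known.
\end{abstract}

\section{Introduction}
Consider the problem of recovering $x_*\in\bR^n$ from the observations
\begin{equation}\label{obs}
\eta_i=\phi_i^Tx_*+\sigma\xi_i,\qquad i=1,\dots,N,
\end{equation}
with i.i.d.\ random regressors $\phi_i$ and $N\ll n$. Juditsky, Kulunchakov and Tsyntseus \cite{JKT} treat it by a multistage Stochastic Mirror Descent routine, called SMD-SR. When $x_*$ has at most $s$ nonzero entries, the routine converges linearly until it reaches the noise level, with a number of observations per stage that is nearly linear in $s$. Its later developments \cite{IBJP,IJLL,FJL} also concern sparse solutions.

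Two features of the setting of \cite{JKT} matter here. First, the matrix $\Sigma=\bE\{\phi_1\phi_1^T\}$ is unknown, and is only required to satisfy
\begin{equation}\label{class}
\Sigma\succeq\kappa I,\qquad \max_{ij}|\Sigma_{ij}|\leq\upsilon.
\end{equation}
These conditions are familiar from the theory of the Lasso \cite{RWY}, and they allow for large eigenvalues. Second, the signal is fixed before the regressors are drawn. A footnote of \cite{JKT} leaves open whether this permits essentially weaker assumptions than recovery of all signals at once.

The classical benefit of fixing the signal appears when it is only nearly sparse. Let $\delta_s(x)$ be the Euclidean distance from $x$ to the set of $s$-sparse vectors. For $\sigma=0$ one would like to have
\begin{equation}\label{io}
\|\wh x-x_*\|_2\leq K\delta_s(x_*).
\end{equation}
Cohen, Dahmen and DeVore \cite{CDD} proved that (\ref{io}) can hold for all $x_*$ simultaneously only if $K\gtrsim\sqrt{n/N}$. They also proved that for a fixed signal and standard Gaussian regressors it holds, with high probability and constant $K$, once $N\gtrsim s\ln(en/s)$. The same is true for $\ell_1$-minimization \cite{Woj}, and there are extensions to nonlinear observations \cite{CM}. It is therefore natural to try to strengthen the guarantees of \cite{JKT} to the form (\ref{io}).

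We determine to what extent this is possible. Put $Q=\upsilon/\kappa$ and $d=s\ln(en/s)$. The results are as follows.
\begin{itemize}
\item For Gaussian regressors, the analysis of SMD-SR gives the factor $\sqrt{Qn/N}\ln n$. No estimate of any kind has a factor of smaller order than $\sqrt{Qn/N}/\ln(N/s)$. This lower bound is our main result. For bounded $Q$ it is within one logarithm of the barrier of \cite{CDD}, although the signal is fixed in advance.
\item The lower bound is sharp. A signed combination of about $\ln(N/d)$ ridge losses yields an estimate with factor $1+\sqrt{Qn/N}/\ln(N/d)$.
\item When $\Sigma$ is known, the optimal factor is $1+\sqrt{Qnd}/N$. Most of the difficulty thus comes from not knowing the covariance.
\end{itemize}

Sums of a sparse and a small dense vector are studied in \cite{CHL,CBM}, where upper bounds are proved for the lava estimate and related procedures. Our estimate is built from the profile loss of \cite{CHL}. We know of no earlier lower bound, beyond order $d$, on the sample size needed for (\ref{io}) to hold in probability with a large constant $K$ under (\ref{class}).

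The work closest in technique deals with scalar functionals of a dense signal. A gap between known and unknown covariance in estimating the noise level was found in \cite{VG}. Kong and Valiant \cite{KV} quantified it using polynomial approximation and gave matching lower bounds. Their bounds for degree $k$ contain factors such as $k^{O(k)}$, so they do not resolve logarithms. Bradic, Fan and Zhu \cite{BFZ} study one coefficient when the spectrum of $\Sigma$ is bounded above and below. Lu \cite{Lu} estimates a linear functional optimally when $n$ is proportional to $N$, by combining empirically calibrated resolvents. Our upper bound shares the idea of extrapolation with \cite{KV}, and the use of calibrated resolvents with \cite{Lu}. Here, however, the whole vector is estimated, its support is unknown, and neither $n/N$ nor the condition number is bounded. Our lower bound hides $s$ coefficients at once, and rests on a coupling of powers of a random rotation.

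Section \ref{sec:2} states the problem and describes what SMD-SR achieves. Section \ref{sec:3} contains the results for Gaussian regressors. All proofs are in the appendix.

\section{Nearly sparse solutions to the regression problem}\label{sec:2}
\subsection{Problem statement}
To isolate the effect of inexact sparsity we take $\sigma=0$, so that $\eta=\Phi^Tx_*$ with $\Phi=[\phi_1,\dots,\phi_N]\in\bR^{n\times N}$. The lower bounds remain valid under independent noise, since such noise can be simulated. We assume $n\geq3$. By $\sparse(x)$ we denote the vector obtained from $x$ by keeping $s$ entries of largest magnitude, so that $\delta_s(x)=\|x-\sparse(x)\|_2$. For $A\succeq0$ we write $\|z\|_A=(z^TAz)^{1/2}$.

We use two assumptions on the regressors. The first is the moment condition of \cite[Section 3.1]{JKT}.
\paragraph{Assumption [M].} {\em $\Sigma\succeq\kappa I$, and $\bE\{\|\phi\|_\infty^2(\phi^Tz)^2\}\leq\nu\|z\|_\Sigma^2$ for all $z\in\bR^n$.}
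\paragraph{Assumption [G].} {\em $\phi\sim\N(0,\Sigma)$, where $\Sigma$ satisfies (\ref{class}) with $Q=\upsilon/\kappa\geq2$.}

\medskip\noindent
As shown in \cite{JKT}, Assumption {\bf G} implies Assumption {\bf M} with $\nu\lesssim\upsilon\ln n$.

The {\em sensitivity} of a possibly randomized estimate $\wh x$ is the infimum of those $K$ for which
\[
\Prob\{\|\wh x-x_*\|_2\leq K\delta_s(x_*)\}\geq3/4
\]
for every $x_*\in\bR^n$ and every law satisfying Assumption {\bf G}. We study two quantities:
\begin{itemize}
\item $K_N$, the infimum of the sensitivities of estimates that use $\Phi,\eta$ and the parameters $s,\kappa,\upsilon$;
\item $K_N^\circ$, the same infimum over estimates that may also use $\Sigma$.
\end{itemize}
Both are nonincreasing in $N$. The letters $c$ and $C$ denote positive absolute constants, respectively small and large enough, which may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

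\subsection{Multistage SMD without exact sparsity}
The analysis of \cite{JKT} extends easily to arbitrary signals. Run preliminary stages of SMD-SR, each of length $m_0=\lceil Cs\nu\kappa^{-1}\ln n\rceil$, on at most half of the sample. Then make a single run of Stochastic Mirror Descent, with the same stepsize, on the remaining observations.
\begin{proposition}\label{pr:smd}
Let Assumption {\bf M} hold, let $N\geq2m_0$, and let the initial point satisfy $\|x_0-x_*\|_1\leq R$. Then the output $\wh x$ satisfies
\begin{equation}\label{smd}
\bE\{\|\wh x-x_*\|_2^2\}\lesssim\frac{R^2}{s}\exp\Big\{-\frac{cN\kappa}{s\nu\ln n}\Big\}+\frac{\nu n\ln n}{\kappa N}\,\delta_s^2(x_*).
\end{equation}
\end{proposition}
Under Assumption {\bf M} alone, only the logarithm in the last term could be removed.
\begin{proposition}\label{pr:rare}
Let $\nu\geq16\kappa$ and $N\leq n$. There are a law of the regressors with $\Sigma\succeq\kappa I$ and $\|\phi\|_\infty^2\leq\nu$ a.s., and two signals with $\delta_1(x_*)\leq1$, such that every estimate satisfies
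\[
\Prob\Big\{\|\wh x-x_*\|_2^2\geq\frac{\nu(n-1)}{16\kappa N}\Big\}\geq\frac38
\]
for one of the two signals. This is so even if the law is known.
\end{proposition}
\paragraph{Remark.} The example is elementary. One direction is measured only by a rare regressor, which the sample is likely to miss. A Gaussian regressor measures all directions at once, so the Gaussian case needs a different argument. It also has a different answer.

\section{Gaussian regressors}\label{sec:3}
\subsection{Lower bound}
\begin{theorem}\label{th:low}
If $Cs\leq N\leq cn/\ln(en/s)$, then
\begin{equation}\label{low}
K_N\gtrsim1+\frac{1}{\ln(N/s)}\sqrt{\frac{Qn}{N}}.
\end{equation}
\end{theorem}
The hard covariance matrix is built from a random rotation $U$ of $\bR^M$, $M=24N$. The $s$ large entries of the signal are nearly proportional to a sign vector $\vartheta$, but the responses depend on $\vartheta$ only through $U^\ell\vartheta$. The regressors reveal $U$ only on a subspace of dimension $M/24$. Hence each application of $U$ destroys a fixed share of the information on $\vartheta$, and $\ell\asymp\ln(N/s)$ applications leave much less than $s$ bits. Using the same rotation at all $\ell$ steps keeps the trace of $\Sigma$ small, which is what gives the sharp power of the logarithm.

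\paragraph{Remark.} When the second term of (\ref{low}) dominates, the hard signals satisfy $\delta_s(x_*)\leq\rho$ and $\|x_*\|_1\lesssim\sqrt{Qn}\,\rho$, and the error is bounded below by $\rho$ times that term. The estimate may know $\rho$. So prior knowledge of a radius $R\geq C\sqrt{Qn}\,\rho$, as used by SMD-SR, does not help.

\subsection{An estimate attaining the bound}
For $\gamma>0$ define
\begin{gather*}
L_\gamma(x)=\min_{u\in\bR^n}\big\{\|u\|_2^2+\gamma\|\eta-\Phi^T(x+u)\|_2^2\big\},\\
\tau(\gamma)=\gamma\,\Tr\big[(I_N+\gamma\Phi^T\Phi)^{-1}\big].
\end{gather*}
Let $B_\tau=\tau\Sigma(I+\tau\Sigma)^{-1}$. We shall see that $L_\gamma(x)$ is close to $\|x-x_*\|^2_{B_{\tau(\gamma)}}$. For a single admissible $\gamma$, the smallest eigenvalue of this matrix may be of order $N/(Qn)$. A signed combination of $\ell$ such matrices multiplies this quantity by order $\ell^2$, while all eigenvalues stay at most $1$.

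\paragraph{Algorithm 1 [Extrapolated ridge loss]}
\begin{description}
\item[]{\em Initialization:} Set $\bar\gamma=(4\upsilon n)^{-1}$ and $\ell=\lceil\frac1{10}\ln(N/d)\rceil$. For $j=1,\dots,\ell$ put $\gamma_j=j\bar\gamma/\ell$ and $\tau_j=\tau(\gamma_j)$.
\item[]{\em Weights:} With $\Lambda=\sum_j\sqrt{\tau_j}$, compute
\begin{equation}\label{weights}
w_j=\frac{\tau_j}{\Lambda^2}\prod_{i\neq j}\frac{\sqrt{\tau_j}+\sqrt{\tau_i}}{\sqrt{\tau_j}-\sqrt{\tau_i}}.
\end{equation}
\item[]{\em Output:} A minimizer $\wh x$ of $\sum_jw_jL_{\gamma_j}(x)$ over $s$-sparse $x$, or $0$ if there is none.
\end{description}

\begin{theorem}\label{th:up}
Let Assumption {\bf G} hold and let $N\geq Cd$. For every $x_*\in\bR^n$, with probability at least $0.9$,
\[
\|\wh x-x_*\|_2\lesssim\Big(1+\frac{1}{\ln(N/d)}\sqrt{\frac{Qn}{N}}\Big)\delta_s(x_*).
\]
Consequently, the two sides of (\ref{low}) are of the same order when $Cs\ln^2(en/s)\leq N\leq cn/\ln(en/s)$.
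\end{theorem}
\paragraph{Remark.} Under Assumption {\bf G}, bound (\ref{smd}) corresponds to the factor $\sqrt{Qn/N}\ln n$. It exceeds the second term of (\ref{low}) by $\ln n\,\ln(N/s)$. Algorithm 1 removes this excess, but it searches over all supports, and we make no claim about its computational efficiency. In the narrow range $d\lesssim N\lesssim s\ln^2(en/s)$, our two bounds may differ by a factor of order $\ln\ln(en/s)$.

\subsection{The value of knowing the covariance}
\begin{theorem}\label{th:known}
If $Cd\leq N\leq cn$, then $K_N^\circ\asymp1+\sqrt{Qnd}/N$.
\end{theorem}
The upper bound adds to Algorithm 1 a ridge correction and a debiasing step with known covariance, as in \cite{JM}. Solving the three theorems for $N$ gives the sample sizes announced in the abstract.
\begin{corollary}
Let $Q\geq2$ and $K\geq C$, and let $n/s$ exceed a number depending only on $Q$ and $K$. Then
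\[
\min\{N:K_N\leq K\}\asymp\frac{Qn}{K^2\ln^2(en/s)},\qquad
\min\{N:K_N^\circ\leq K\}\asymp\frac{\sqrt{Qns\ln(en/s)}}{K}.
\]
\end{corollary}
\paragraph{Remark.} The matrices constructed for Theorem \ref{th:low} satisfy $\Sigma\preceq C\upsilon(n/N)I$. For fixed $Q$ and $K$, a condition number of order $\ln^2(en/s)$ is therefore enough to force the nearly linear sample size.

\appendix
\section{Proofs}
\subsection{Proofs for Section \ref{sec:2}}
\paragraph{Proof of Proposition \ref{pr:smd}.}
We use \cite[Proposition 2.1]{JKT} with the $\ell_1$ setup of \cite[Section 3.1]{JKT} and $\sigma=0$; its proof does not involve sparsity. Under Assumption {\bf M} it states that $m$ steps on fresh observations, started at $y$, return a point $x$ with
\begin{equation}\label{stage}
\bE\{\|x-x_*\|_\Sigma^2\}\leq C\nu m^{-1}\ln n\;\bE\{\|y-x_*\|_1^2\}.
\end{equation}
Let $\bar x=\sparse(x_*)$ and $\delta=\delta_s(x_*)$. Since $\|\sparse(x)-\bar x\|_2\leq2\|x-\bar x\|_2$,
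\[
\|\sparse(x)-x_*\|_1\leq2\sqrt{2s}\,\|x-\bar x\|_2+\sqrt n\,\delta\leq2\sqrt{2s}\,\|x-x_*\|_2+4\sqrt n\,\delta.
\]
By the choice of $m_0$, the expected squared $\ell_1$-errors after the stages satisfy $R_k^2\leq\frac12R_{k-1}^2+32n\delta^2$. Thus $R_k^2\leq2^{-k}R^2+64n\delta^2$. Take $k=\lfloor N/(2m_0)\rfloor$ and apply (\ref{stage}) with $m\geq N/2\geq m_0$.\qed

\paragraph{Proof of Proposition \ref{pr:rare}.}
Let $v=(0,1,\dots,1)^T/\sqrt{n-1}$, and let $P$ be the orthoprojector onto $\{e_1,v\}^\perp$. Put $p=1/(4N)$, $\lambda=p\nu(n-1)\geq2\kappa$ and $\mu^2=\lambda/(4\kappa)$. Let $\epsilon$ be a vector of independent random signs. With probability $p$ take $\phi=\epsilon_1\sqrt{\nu(n-1)}\,v$, and otherwise take
\[
\phi=\sqrt{\kappa/(1-p)}\,\big[\sqrt2\,\epsilon_1(e_1-\mu v)+P\epsilon\big].
\]
In the second case $\|P\epsilon\|_\infty\leq2$, so $\|\phi\|_\infty\leq\sqrt{4/3}\,(\sqrt{\nu/8}+2\sqrt\kappa)\leq\sqrt\nu$. Moreover,
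\[
x^T\Sigma x=\lambda(v^Tx)^2+2\kappa(x_1-\mu v^Tx)^2+\kappa\|Px\|_2^2\geq\kappa\|x\|_2^2.
\]
With probability at least $3/4$ all regressors are of the second kind. Then both signals $\pm(\mu e_1+v)$ give $\eta=0$, and $\wh x$ is at distance at least $\mu$ from one of them.\qed

\subsection{Couplings of random rotations}
In this section $M=24N$, $U$ is Haar distributed on the orthogonal group $O(M)$, and $H$ is an independent $M\times N$ standard Gaussian matrix. We write $P$ for the orthoprojector onto the range of $H$, and $\Pi_D$ for the orthoprojector onto a subspace $D$. For a random vector we put $\|\xi\|_{L_2}=\bE\{\|\xi\|_2^2\}^{1/2}$.

We use a standard consequence of the invariance of Haar measure. Suppose that $U$ is queried successively on vectors, each determined by $H$ and the earlier answers. Let $D$ be the span of the queries made so far. Given this history, $U$ maps $D^\perp$ onto $(UD)^\perp$ by a uniformly distributed isometry. Hence, for a vector $z$ and a subspace $W$ determined by the history,
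\begin{equation}\label{fresh}
Uz=U\Pi_Dz+f,\qquad \bE\{\|\Pi_Wf\|_2^2\mid\text{history}\}\leq\frac{\dim W}{M-\dim D}\,\|z\|_2^2.
\end{equation}
Similarly, let $O$ be an orthogonal matrix determined by $(H,UH)$ such that $OH=H$. Then $U'=UO$ satisfies
\begin{equation}\label{twin}
U'H=UH,\qquad (U',H)\text{ has the same law as }(U,H).
\end{equation}

\begin{lemma}\label{le:orbit}
Let $z$ and $W$ be determined by a history with query span $D$. Suppose that $z\perp D$, $\|z\|_2\leq1$, $D\subset W$ and $\dim W\leq r$. Then for all $m\geq1$
\[
\|\Pi_WU^mz\|_{L_2}\leq m\sqrt{2(r+m)/M}.
\]
\end{lemma}
{\bf Proof.} We may assume $r+m\leq M/2$. Query $z_i=U^iz$ for $i=0,1,\dots$, and put $D_i=D+\Span(z_0,\dots,z_{i-1})$ and $W_i=W+D_i$. The space $W_{i+1}$ is known before $z_i$ is queried. So for $i<m$, (\ref{fresh}) gives
\[
\|\Pi_{W_{i+1}}z_{i+1}\|_{L_2}\leq\|\Pi_{D_i}z_i\|_{L_2}+\sqrt{2(r+m)/M}.
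\]
Since $\Pi_{D_0}z_0=0$ and $D_i\subset W_i$, the claim follows by induction.\qed

\medskip
The next lemma is the key step. It shows that, given $(H,UH)$, the vector $U^\ell\vartheta$ has nearly forgotten $\vartheta$.
\begin{lemma}\label{le:couple}
Let $\vartheta,\vartheta'$ be fixed unit vectors and $1\leq\ell\leq M/2$. There is $U'$ satisfying (\ref{twin}) such that
\[
\|U^\ell\vartheta-(U')^\ell\vartheta'\|_{L_2}\lesssim2^{-\ell}+\ell^{7/2}M^{-1/2}.
\]
\end{lemma}
{\bf Proof.} The vectors $e=(\vartheta-\vartheta')/2$ and $e_+=(\vartheta+\vartheta')/2$ are orthogonal, and we may assume $e\neq0$. Put
\[
a_j=(UP)^je,\qquad b_j=Pa_j,\qquad v_j=a_j-b_j.
\]
These vectors have norm at most $1$ and are determined by $(H,UH)$. Let $\Pi$ be the orthoprojector onto $\Span(v_0,\dots,v_{\ell-1})$. As $\Pi H=0$, the matrix $U'=U(I-2\Pi)$ satisfies (\ref{twin}). We have
\begin{equation}\label{split}
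U^\ell\vartheta-(U')^\ell\vartheta'=\big[U^\ell+(U')^\ell\big]e+\big[U^\ell-(U')^\ell\big]e_+.
\end{equation}
Since $U-U'=2U\Pi$, telescoping gives, for every vector $z$,
\begin{equation}\label{tele}
\|U^mz-(U')^mz\|_2\leq2\sum_{i=0}^{m-1}\|\Pi U^iz\|_2.
\end{equation}

\step{1} We first bound $a_\ell$. Query $b_0,\dots,b_{\ell-1}$; the answers are $Ub_j=a_{j+1}$. Let $D_j=\Span(b_0,\dots,b_{j-1})$ and $\varepsilon_j=\|\Pi_{D_j}b_j\|_{L_2}$, so that $\varepsilon_0=0$. Because $D_{j+1}$ lies in the range of $P$, we have $\Pi_{D_{j+1}}b_{j+1}=\Pi_{D_{j+1}}Ub_j$. Apply (\ref{fresh}) with $W=D_{j+1}$, and then with $W$ equal to the range of $P$. For $j<\ell$ we get
\[
\varepsilon_{j+1}\leq\varepsilon_j+\sqrt{2\ell/M},\qquad \|b_{j+1}\|_{L_2}\leq\varepsilon_j+\tfrac12\|b_j\|_{L_2}.
\]
Therefore $\|a_\ell\|_{L_2}=\|b_{\ell-1}\|_{L_2}\leq2^{1-\ell}+2\ell\sqrt{2\ell/M}$.

\step{2} Iterating $Ua_j=a_{j+1}+Uv_j$ gives $U^\ell e=a_\ell+\sum_{j<\ell}U^{\ell-j}v_j$. The same identity holds for $U'$, because $U'P=UP$. Since $U'v_j=-Uv_j$, inequality (\ref{tele}) with $z=Uv_j$ yields
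\[
\big\|[U^\ell+(U')^\ell]e\big\|_2\leq2\|a_\ell\|_2+2\sum_{j=0}^{\ell-1}\sum_{i=1}^{\ell-j-1}\|\Pi U^iv_j\|_2.
\]
Apply Lemma \ref{le:orbit} after the queries of step $1^o$, with $z=v_j\perp D_\ell$, $W=D_\ell+\Span(v_0,\dots,v_{\ell-1})$ and $r=2\ell$. Each term of the double sum then has $L_2$-norm at most $\ell\sqrt{6\ell/M}$. This bounds the first term of (\ref{split}) as required.

\step{3} Let $O$ be a fixed orthogonal matrix with $Oe=e$. Replacing $(U,H)$ by $(OUO^T,OH)$ preserves the law and replaces $\Pi$ by $O\Pi O^T$. So $\|\Pi U^ie_+\|_2$ has the same law as $\|\Pi U^iO^Te_+\|_2$. Averaging over $O$ gives $\|\Pi U^ie_+\|_{L_2}^2\leq\ell/(M-1)$. By (\ref{tele}), the second term of (\ref{split}) has $L_2$-norm at most $2\ell\sqrt{\ell/(M-1)}$.\qed

\medskip
A few further independent rotations will remove the factor $\ell^{7/2}$.
\begin{lemma}\label{le:layer}
For fixed unit vectors $w,w'$ there is $U'$ satisfying (\ref{twin}) with $\|Uw-U'w'\|_{L_2}\leq\frac12\|w-w'\|_2$.
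\end{lemma}
{\bf Proof.} Take $U'=UO$, where $O$ is orthogonal, $OH=H$, and $O$ aligns $(I-P)w'$ with $(I-P)w$. Then
\[
\|Uw-U'w'\|_2^2=\|P(w-w')\|_2^2+\big(\|(I-P)w\|_2-\|(I-P)w'\|_2\big)^2\leq\|w-w'\|_2^2.
\]
The function $\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,2^{-1/2}]$. So the left side is at most $2\|P(w-w')\|_2^2$ when both $\|Pw\|_2^2$ and $\|Pw'\|_2^2$ are at most $1/2$. By Markov's inequality this condition fails with probability at most $4N/M$. The expectation of the left side is thus at most $(6N/M)\|w-w'\|_2^2=\frac14\|w-w'\|_2^2$.\qed

\subsection{Proof of Theorem \ref{th:low}}\label{sec:lowproof}
\step{1} We first show that $K_N\geq K_N^\circ\geq c$ for $N\leq n/2$. Take $\Sigma=\kappa I$ and $x_*\sim\N(0,I_n)$. Given the observations, the projection of $x_*$ onto the kernel of $\Phi^T$ is standard Gaussian. By Anderson's inequality, $\|\wh x-x_*\|_2^2$ stochastically dominates $\chi^2_{n-N}$. Hence $\|\wh x-x_*\|_2\geq c\|x_*\|_2\geq c\delta_s(x_*)$ with probability greater than $1/4$.

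Now set
\begin{gather*}
M=24N,\qquad \ell=\lceil\ln(M/s)\rceil,\qquad k=\lfloor\ell^{1/3}\rfloor,\qquad a=1-1/\ell,\\
t=\Big\lfloor\frac{n-s}{2kM}\Big\rfloor,\qquad b=\frac{\upsilon kt}{10},\qquad \mu^2=\frac{b}{576\,\kappa\ell}.
\end{gather*}
The assumptions on $N$ give $t\geq1$ and $b\asymp\upsilon n/N$. It remains to prove that $K_N^2\gtrsim b/(\kappa\ell^2)$. By the preceding paragraph we may assume $b\geq10\kappa\ell^2$.

Below, $o(1)$ denotes a quantity that tends to $0$ as $N/s\to\infty$, uniformly in the other parameters. In particular, $\sqrt{s/M}$ times any fixed power of $\ell$ is $o(1)$.

\step{2} {\em The covariance matrix.} For $x\in\bR^n$ let $\theta$ consist of its first $s$ entries. Among the other indices choose disjoint groups: $M$ groups of size $kt$, and $kM$ groups of size $t$. To a group $\mathcal I$ assign the number $|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}x_i$. The large groups give a vector $y\in\bR^M$, and the small ones give $z_1,\dots,z_k\in\bR^M$.

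The entries of $\theta,y,z_1,\dots,z_k$ are the coefficients of $x$ in an orthonormal system. Let $x_\perp$ be the component of $x$ orthogonal to this system. We identify $\bR^s$ with the span of the first $s$ basis vectors of $\bR^M$, and denote by $J$ the orthoprojector onto it.

Let $U,V_1,\dots,V_{k-1}$ be independent Haar matrices in $O(M)$. Define $\Sigma$ by
\begin{gather}
x^T\Sigma x=2\kappa\|\theta-\mu Jy\|_2^2+bq+\kappa\|x_\perp\|_2^2,\label{sigma}\\
q=\big\|(U-aI)y-z_1/k\big\|_2^2+\frac1k\Big(\sum_{j<k}\|V_jz_j-z_{j+1}\|_2^2+\|z_k\|_2^2\Big).\nonumber
\end{gather}
The first $s$ diagonal entries of $\Sigma$ equal $2\kappa$. Those in a large group are at most $\kappa+(2\kappa\mu^2+4b)/(kt)$, those in a small group are at most $\kappa+3b/(kt)$, and the rest equal $\kappa$. All are at most $\upsilon$, so the second condition of (\ref{class}) holds.

Let $T=(U-aI)^{-1}=\sum_{j\geq0}a^jU^{-j-1}$. Its spectral norm satisfies $\|T\|\leq\ell$. We claim that
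\begin{equation}\label{good1}
\|JT\|\leq6\sqrt\ell
\end{equation}
implies $\Sigma\succeq\kappa I$. The triangle and Cauchy--Schwarz inequalities give $\|z_j\|_2\leq k\sqrt q$, and so $\|(U-aI)y\|_2\leq2\sqrt q$. Consequently,
\[
\kappa\Big(\|y\|_2^2+\sum_j\|z_j\|_2^2\Big)\leq\kappa(4\ell^2+k^3)q\leq\frac{bq}2,\qquad
2\kappa\mu^2\|Jy\|_2^2\leq288\kappa\mu^2\ell q=\frac{bq}2.
\]
Together with $\|\theta\|_2^2\leq2\|\theta-\mu Jy\|_2^2+2\mu^2\|Jy\|_2^2$, this proves the claim.

\step{3} {\em The signal.} Let $\vartheta$ be uniform on $\{\pm s^{-1/2}\}^s$ and let $\zeta\sim\N(0,I_M/M)$, independently of each other and of the rotations. Put $V=V_{k-1}\cdots V_1$. From now on $\theta,y,z_j$ denote the components of $x_*$, which we define by
\[
z_k=k(VU^\ell\vartheta+\zeta),\qquad z_j=V_j^Tz_{j+1},\qquad y=Tz_1/k,\qquad\theta=\mu Jy,\qquad x_\perp=0.
\]
Thus $y=T(U^\ell\vartheta+\zeta')$, where $\zeta'=V^T\zeta\sim\N(0,I_M/M)$ is independent of $(U,\vartheta)$. At $x_*$, all the squares in (\ref{sigma}) vanish except $\|z_k\|_2^2$.

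Let $\mathcal E$ be the event that (\ref{good1}) holds and
\begin{equation}\label{good2}
\delta_s^2(x_*)\leq60\ell,\qquad\|Jy-a^{\ell-1}\vartheta\|_2\leq0.03.
\end{equation}
We show that $\Prob\{\mathcal E\}\geq0.9-o(1)$. Lemma \ref{le:orbit}, with $D=\{0\}$, applies to both $U$ and $U^{-1}$. Since
\[
T^TT=TT^T=(1-a^2)^{-1}\sum_{m\in\mathbf Z}a^{|m|}U^m,
\]
it gives, for every fixed unit vector $e$,
\begin{equation}\label{poisson}
\bE\{\|Te\|_2^2\}=\bE\{\|T^Te\|_2^2\}\leq\ell\Big(1+2\sum_{m\geq1}a^mm\sqrt{2(m+1)/M}\Big)\leq2\ell.
\end{equation}
As $T$ commutes with $U$, we get $\bE\{\|y\|_2^2\}\leq4\ell$. Also $\sum_j\bE\{\|z_j\|_2^2\}=2k^3\leq2\ell$. Hence $\bE\{\delta_s^2(x_*)\}\leq6\ell$, and the first inequality of (\ref{good2}) fails with probability at most $0.1$.

Next,
\[
Jy-a^{\ell-1}\vartheta=\sum_{j\geq0,\,j\neq\ell-1}a^jJU^{\ell-1-j}\vartheta+JT\zeta'.
\]
By Lemma \ref{le:orbit} with $W=\bR^s$, the sum has $L_2$-norm at most $C\ell^{5/2}\sqrt{s/M}$. The last term has $L_2$-norm at most $\ell\sqrt{s/M}$. So the second inequality of (\ref{good2}) fails with probability $o(1)$.

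For (\ref{good1}) we use concentration of Haar measure \cite[Chapter 5]{Mec}. On either connected component of $O(M)$, a function that is $\lambda$-Lipschitz for the Frobenius norm exceeds its mean by $r$ with probability at most $\exp\{-cMr^2/\lambda^2\}$. The function $U\mapsto\|T^Te\|_2$ is $\ell^2$-Lipschitz. By (\ref{poisson}), its mean on each component is at most $2\sqrt\ell$. So it exceeds $3\sqrt\ell$ with probability at most $\exp\{-cM/\ell^3\}$. Using a $\frac12$-net of the unit sphere of $\bR^s$, we see that (\ref{good1}) fails with probability at most $5^s\exp\{-cM/\ell^3\}=o(1)$.

\step{4} {\em The observations.} Take independent standard Gaussian vectors $g_i\in\bR^s$, $g_i'\in\bR^n$ and $h_{0i},\dots,h_{ki}\in\bR^M$. For a generic $x$ with components as in step $2^o$, define $\phi_i$ by
\begin{align*}
\phi_i^Tx={}&\sqrt{2\kappa}\,\langle g_i,\theta-\mu Jy\rangle+\sqrt b\,\langle Uh_{0i},(U-aI)y-z_1/k\rangle+\sqrt\kappa\,\langle g_i',x_\perp\rangle\\
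&+\sqrt{b/k}\,\Big(\sum_{j<k}\langle V_jh_{ji},V_jz_j-z_{j+1}\rangle+\langle h_{ki},z_k\rangle\Big).
\end{align*}
Given the rotations, $\vartheta$ and $\zeta$, the $\phi_i$ are i.i.d.\ $\N(0,\Sigma)$.

Let $H_j=[h_{j1},\dots,h_{jN}]$. Let $\mathcal D$ consist of all $g_i$, $g_i'$ and $H_j$, together with $UH_0,V_1H_1,\dots,V_{k-1}H_{k-1}$. Since $\langle Uh,Uy\rangle=\langle h,y\rangle$, and likewise for $V_j$, the matrix $\Phi$ is a function of $\mathcal D$. Moreover, $\eta=\sqrt{b/k}\,H_k^Tz_k$. So the observations are a function of
\[
Y=(\mathcal D,\;VU^\ell\vartheta+\zeta).
\]

Fix two values $\vartheta,\vartheta'$. Apply Lemma \ref{le:couple} to $(U,H_0)$. Then apply Lemma \ref{le:layer} to $(V_1,H_1),\dots,(V_{k-1},H_{k-1})$ in turn, each time conditionally on the earlier pairs. We obtain rotations $U',V_j'$ that have the same joint law with the Gaussian vectors as $U,V_j$, and that produce the same $\mathcal D$. With $V'=V_{k-1}'\cdots V_1'$,
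\[
\|VU^\ell\vartheta-V'(U')^\ell\vartheta'\|_{L_2}^2\lesssim4^{-k}\big(4^{-\ell}+\ell^7/M\big).
\]
By joint convexity, the Kullback--Leibler divergence between the laws of $Y$ under $\vartheta$ and $\vartheta'$ is at most $M/2$ times the left side. The mutual information therefore satisfies
\begin{equation}\label{info}
I(\vartheta;Y)\lesssim M4^{-\ell}+4^{-k}\ell^7=o(1)\,s.
\end{equation}

\step{5} Let $\wh x$ be any estimate, and let $\wh\theta$ consist of its first $s$ entries. Let $p_i$ be the probability that $\wh\theta_i$ and $\vartheta_i$ have different signs, counting $0$ as positive. The $\vartheta_i$ are independent, so the inequalities of Fano and Pinsker give
\[
2\sum_i(\tfrac12-p_i)^2\leq\sum_iI(\vartheta_i;Y)\leq I(\vartheta;Y).
\]
By (\ref{info}), the expected fraction of wrong signs is at least $\frac12-o(1)$. So at least $s/8$ signs are wrong with probability at least $\frac37-o(1)$. When this happens on $\mathcal E$, the bound $a^{\ell-1}\geq e^{-1}$ gives
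\[
\|\wh x-x_*\|_2\geq\|\wh\theta-\mu a^{\ell-1}\vartheta\|_2-0.03\mu\geq\Big(\frac1{e\sqrt8}-0.03\Big)\mu\geq\frac\mu{10}.
\]
The intersection of the two events has probability at least $\frac37-0.1-o(1)>\frac14$. The event $\mathcal E$ depends only on the rotations, $\vartheta$ and $\zeta$. Hence for some realization of these in $\mathcal E$, the error is at least $\mu/10$ with probability greater than $1/4$. For that realization $\Sigma$ satisfies (\ref{class}) and $\delta_s^2(x_*)\leq60\ell$. We conclude that $K_N^2\geq\mu^2/(6000\ell)\gtrsim b/(\kappa\ell^2)$.\qed

\subsection{Proof of Theorem \ref{th:up}}
We start with the filter behind the weights (\ref{weights}). It is a Fej\'er-type kernel built from the classical Chebyshev--Markov rational functions; see \cite{BE}.
\begin{lemma}\label{le:filter}
For distinct positive $\tau_1,\dots,\tau_\ell$, the function $\psi(t)=\sum_jw_j\tau_jt/(1+\tau_jt)$ satisfies
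\[
\tfrac17\min\{\Lambda^2t,1\}\leq\psi(t)\leq1,\qquad t>0.
\]
\end{lemma}
{\bf Proof.} Let $\beta_j=\sqrt{\tau_j}$ and $\alpha(t)=\sum_j\arctan(\beta_j\sqrt t)$. Define the polynomial $p$ by
\[
2\mathrm{i}\,r\,p(r^2)=\prod_j(1+\mathrm{i}\beta_jr)-\prod_j(1-\mathrm{i}\beta_jr).
\]
Then $\deg p^2\leq\ell-1$, $p(0)=\Lambda$, and $p(-1/\tau_j)=\beta_j\prod_{i\neq j}(1+\beta_i/\beta_j)$. Expansion in partial fractions gives
\[
\frac{\sin^2\alpha(t)}{\Lambda^2t}=\frac{p^2(t)}{\Lambda^2\prod_j(1+\tau_jt)}=\sum_j\frac{w_j}{1+\tau_jt}.
\]
At $t=0$ we find $\sum_jw_j=1$. Hence $\psi(t)=1-\sin^2\alpha(t)/u^2$ with $u=\Lambda\sqrt t$, and $0\leq\alpha(t)\leq u$. For $u\leq\pi/2$ we have $\sin\alpha(t)\leq\sin u\leq u(1-u^2/7)$, so $\psi(t)\geq u^2/7$. For $u\geq\pi/2$ we have $\psi(t)\geq1-4/\pi^2$.\qed

\medskip
Next we need a deterministic equivalent for the ridge loss. Results of this type are well known \cite{KY,ChM}. We prove a version with relative error that holds at the very small probabilities needed for a union bound over supports.
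\begin{lemma}\label{le:ridge}
Let $\phi_i\sim\N(0,\Sigma)$, $N\geq C$ and $0<\gamma\leq1/(4\Tr\,\Sigma)$. Put $G=(I+\gamma\Phi\Phi^T)^{-1}$. For fixed $z\in\bR^n$ and $1\leq p\leq cN$, with probability at least $1-Ce^{-p}$,
\[
\big|z^T(I-G-B_{\tau(\gamma)})z\big|\lesssim\sqrt{p/N}\,\|z\|^2_{B_{N\gamma}},\qquad
\sqrt{N\gamma}\,\|Gz\|_\Sigma\leq4\|z\|_{B_{N\gamma}}.
\]
\end{lemma}
{\bf Proof.} Put $S=\gamma\Phi\Phi^T$ and $\Gamma=N\gamma\Sigma$, so that $\Tr\,\Gamma\leq N/4$. Write $\Phi=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. We may assume $\|z\|_{B_{N\gamma}}=1$.

\step{1} Let $\chi$ be the smallest number with $\Gamma\preceq\chi(I+S)$. Always $\chi\leq N$. Gordon's inequality \cite{Gor} states that, for a nonempty closed subset $\mathcal T$ of the unit sphere and $g\sim\N(0,I_n)$,
\[
\bE\big\{\min_{v\in\mathcal T}\|Z^Tv\|_2\big\}\geq\sqrt{N-1}-\bE\big\{\max_{v\in\mathcal T}g^Tv\big\}.
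\]
Take $\mathcal T=\{\Gamma^{1/2}u:\|u\|_\Gamma=1,\ \|u\|_2\leq\frac12\}$; if it is empty, then $\chi\leq4$ surely. The last expectation is at most $\sqrt N/4$. By Gaussian concentration, with probability $1-e^{-cN}$ all such $u$ satisfy $u^TSu\geq1/4$. Thus $\Prob\{\chi>4\}\leq e^{-cN}$.

\step{2} Let $F(u)=\|u\|_2^2+\|z-u\|_S^2$. Its minimizer is $\bar u=(I-G)z$, and its minimum is $f=z^T(I-G)z$. The same function with $\Gamma$ in place of $S$ has minimum $1$, attained at a deterministic point $u_0$. The variable $F_0=F(u_0)$ is a convex combination of $1$ and a $\chi^2_N/N$ variable. So $\bE\{F_0\}=1$, $\bE\{F_0^2\}\leq3$ and $\Prob\{F_0>2\}\leq e^{-cN}$. With step $1^o$, this gives $\bE\{\chi F_0\}\leq C$.

Since $\|\bar u-u_0\|_{I+S}^2=F_0-f\leq F_0$, we have
\begin{equation}\label{resid}
\|Gz\|_\Gamma=\|z-\bar u\|_\Gamma\leq1+\sqrt{\chi F_0}.
\end{equation}
This is at most $4$ with probability $1-2e^{-cN}$, which is the second claim.

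Let $\tilde f=\min\{F(u):\|z-u\|_\Gamma\leq4\}$. Then $f\leq\tilde f\leq F_0$, and $f=\tilde f$ on the event just described. Hence $|\bE\{f-\tilde f\}|\leq Ce^{-cN}$. The function $\tilde f^{1/2}$ is $4N^{-1/2}$-Lipschitz in $Z$ and has mean at most $1$. Gaussian concentration now gives $|f-\bE\{f\}|\lesssim\sqrt{p/N}$ with probability $1-Ce^{-p}$.

\step{3} Let $\omega=\tau(\gamma)/(N\gamma)=1-\Tr(SG)/N$ and $\bar\omega=\bE\{\omega\}\in[\frac34,1]$. Deleting one regressor increases $\Tr\,G=n-\Tr(SG)$ by a number in $[0,1]$. By bounded differences, $\omega$ has variance at most $1/N$, and $|\omega-\bar\omega|\leq\sqrt{p/N}$ with probability $1-2e^{-p}$.

Put $v=(I+\bar\omega\Gamma)^{-1}z$. Then $\|v\|_\Gamma\leq1$, because $(1+\bar\omega t)^2\geq1+t$. Gaussian integration by parts in each term of $v^TSGz=\gamma\sum_i(v^T\phi_i)(\phi_i^TGz)$ gives
\[
\bE\{v^TSGz\}=\bE\{\omega\,v^T\Gamma Gz\}-N^{-1}\bE\{v^T\Gamma GSGz\}.
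\]
Using $SG=I-G$, we can rewrite this as
\[
\bE\{f\}-z^TB_{N\gamma\bar\omega}z=\bE\{(\omega-\bar\omega)v^T\Gamma Gz\}-N^{-1}\bE\{v^T\Gamma GSGz\}.
\]
By (\ref{resid}), the first term is at most $CN^{-1/2}$ in magnitude. The second is at most $C/N$ in magnitude, since $\|GSGz\|_\Gamma^2\leq\chi\|\bar u\|_2^2\leq\chi F_0$. Finally,
\[
\Big|\frac{\omega t}{1+\omega t}-\frac{\bar\omega t}{1+\bar\omega t}\Big|\leq\frac43|\omega-\bar\omega|\frac t{1+t},\qquad t\geq0,
\]
so $|z^T(B_{\tau(\gamma)}-B_{N\gamma\bar\omega})z|\leq\frac43|\omega-\bar\omega|$. Combining these bounds with step $2^o$ proves the first claim.\qed

\paragraph{Proof of the theorem.} Put $\bar\tau=N\bar\gamma$ and $G_j=(I+\gamma_j\Phi\Phi^T)^{-1}$. Note that $L_{\gamma_j}(x)=\|x-x_*\|^2_{I-G_j}$.

\step{1} The variable $\bar\gamma\,\Tr(\Phi^T\Phi)/N$ has mean at most $1/4$ and variance at most $1/(8N)$. So it is at most $1$ with probability at least $0.95$. On this event Jensen's inequality gives, for $\gamma\leq\bar\gamma$,
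\[
\tau'(\gamma)=\Tr\big[(I_N+\gamma\Phi^T\Phi)^{-2}\big]\in[N/4,N].
\]
Therefore $\tau_j\leq\bar\tau$, $|\tau_i-\tau_j|\geq|i-j|\bar\tau/(4\ell)$, and $\Lambda\geq\ell\sqrt{\bar\tau}/3$. Each factor of the product in (\ref{weights}) has magnitude at most $4\bar\tau/|\tau_i-\tau_j|$. It follows that
\[
\sum_j|w_j|\leq\sum_j\frac{(16\ell)^{\ell-1}}{(j-1)!\,(\ell-j)!}=\frac{(32\ell)^{\ell-1}}{(\ell-1)!}\leq90^\ell.
\]
By Lemma \ref{le:filter}, the matrix $A=\sum_jw_jB_{\tau_j}=\psi(\Sigma)$ satisfies
\begin{equation}\label{A}
cB_{\bar\tau}\preceq A\preceq I,\qquad A\succeq c\min\{\ell^2\bar\tau\kappa,1\}\,I.
\end{equation}

\step{2} Consider the $\binom ns$ subspaces spanned by $x_*$ and $s$ basis vectors. In each, take a $\frac14$-net of the unit sphere of $\|\cdot\|_{B_{\bar\tau}}$ with at most $9^{s+1}$ points. Apply Lemma \ref{le:ridge} to all these points and all $\gamma_j$, with $p=C(d+\ln\ell)\leq C\ell d$. Note that $B_{N\gamma_j}\preceq B_{\bar\tau}$, and that the norm of a quadratic form is at most twice its largest magnitude on such a net. So with probability at least $0.95$, for all $j$ and all $s$-sparse $x$,
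\[
\big|L_{\gamma_j}(x)-\|x-x_*\|^2_{B_{\tau_j}}\big|\lesssim\sqrt{\ell d/N}\,\|x-x_*\|^2_{B_{\bar\tau}}.
\]
We have $90^\ell\leq90(N/d)^{0.45}$, and $N/d$ is large. On the intersection of the two events, (\ref{A}) therefore gives
\[
\tfrac12\|x-x_*\|_A^2\leq\sum_jw_jL_{\gamma_j}(x)\leq\tfrac32\|x-x_*\|_A^2\qquad\text{for all $s$-sparse }x.
\]
In particular, the minimizer $\wh x$ exists. Comparing it with $\sparse(x_*)$, we obtain
\begin{equation}\label{final}
c\|\wh x-x_*\|^2_{B_{\bar\tau}}\leq\|\wh x-x_*\|_A^2\leq3\delta_s^2(x_*).
\end{equation}
The error bound follows from (\ref{A}) and $\bar\tau\kappa=N/(4Qn)$. For the last assertion, note that $N\geq s\ln^2(en/s)$ implies $N/d\geq\sqrt{N/s}$.\qed

\subsection{Proof of Theorem \ref{th:known}}
\step{1} {\em Upper bound.} Let $\delta=\delta_s(x_*)$. Take three disjoint subsamples $(\Phi_j,\eta^j)$ of size $m=\lfloor N/3\rfloor$. Let $x^1$ be the output of Algorithm 1 on the first one, and put
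\begin{align*}
x^2&=x^1+\bar\gamma(I+\bar\gamma\Phi_2\Phi_2^T)^{-1}\Phi_2(\eta^2-\Phi_2^Tx^1),\\
x^3&=x^2+m^{-1}\Sigma^{-1}\Phi_3(\eta^3-\Phi_3^Tx^2),\qquad\wh x=\sparse(x^3).
\end{align*}
The vector $h=x_*-x^2$ equals $(I+\bar\gamma\Phi_2\Phi_2^T)^{-1}(x_*-x^1)$. By (\ref{final}) and the second claim of Lemma \ref{le:ridge}, $\|h\|_\Sigma\lesssim\delta\sqrt{\upsilon n/N}$ with probability at least $0.85$.

Condition on $h$, and let $z$ be a unit vector. Then $z^T(x^3-x_*)$ is the centered average of $m$ independent products $(z^T\Sigma^{-1}\phi_i)(\phi_i^Th)$. The two factors are Gaussian, with standard deviations at most $\kappa^{-1/2}$ and $\|h\|_\Sigma$. Apply Bernstein's inequality on a net of the $s$-sparse unit vectors. With probability at least $0.95$,
\[
\Delta:=\max_{|\mathcal I|\leq s}\|(x^3-x_*)_{\mathcal I}\|_2\lesssim\|h\|_\Sigma\sqrt{d/(\kappa N)}.
\]
Let $\mathcal I$ and $\mathcal J$ index the $s$ largest entries of $x_*$ and $x^3$, respectively. Then
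\[
\|(x_*)_{\mathcal I\setminus\mathcal J}\|_2\leq\|x^3_{\mathcal I\setminus\mathcal J}\|_2+\Delta\leq\|x^3_{\mathcal J\setminus\mathcal I}\|_2+\Delta\leq\delta+2\Delta.
\]
Hence $\|\wh x-x_*\|_2\leq2\delta+3\Delta\lesssim(1+\sqrt{Qnd}/N)\delta$ with probability at least $0.8$.

\step{2} {\em Lower bound.} We saw in Section \ref{sec:lowproof} that $K_N^\circ\geq c$. Let $n'=\lfloor n/2\rfloor$, $M=24N$, $t=\lfloor n/(2M)\rfloor$ and $b=\upsilon t/2\asymp\upsilon n/N$. Let $\theta$ consist of the first $n'$ entries of $x$. Define $y\in\bR^M$ and $x_\perp$ as in Section \ref{sec:lowproof}, using $M$ groups of $t$ further indices. The matrix defined by
\[
x^T\Sigma x=\kappa\|\theta\|_2^2+b\|y\|_2^2+\kappa\|x_\perp\|_2^2
\]
satisfies (\ref{class}). Take $x_\perp=0$ and $y\sim\N(0,I_M/M)$. Then $\eta=\sqrt\kappa Z^T\theta+\sqrt bH^Ty$ with independent standard Gaussian matrices $Z$ and $H$. Given $\Phi$, the vector $\eta$ is Gaussian with covariance $bH^TH/M$. So the Kullback--Leibler divergence between the laws of $(\Phi,\eta)$ under $\theta$ and $\theta'$ is
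\[
\frac{\kappa M}{2b}\|\theta-\theta'\|_2^2\;\bE\{\Tr[(H^TH)^{-1}]\}
=\frac{\kappa MN\|\theta-\theta'\|_2^2}{2b(M-N-1)}\leq\frac{\kappa N}b\|\theta-\theta'\|_2^2.
\]

By \cite[Lemma 10.12]{FR}, there are at least $(n'/(4s))^{s/2}$ subsets of $\{1,\dots,n'\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements. Since $n/s$ is large, their number is at least $e^{d/4}$. Their indicator vectors, scaled to norm $r$, are more than $r$ apart.

Choose $r^2=cbd/(\kappa N)$ and let $\theta$ be uniform on these vectors. By Fano's inequality, any estimate has error at least $r/2$ with probability at least $1/2$. On the other hand, $\delta_s^2(x_*)\leq\|y\|_2^2\leq8$ with probability at least $7/8$. Hence $K_N^\circ\gtrsim r\asymp\sqrt{Qnd}/N$.\qed

\end{document}
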